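Claude

*Autonomous unpublished manuscript*

Research Article

# The Computational Threshold of the CVaR Model for Stochastic Vector Variational Inequality Problems with Independent Monotone Criteria

We study how small a risk can be computed for a stochastic vector variational inequality problem with $n$ variables and $m$ criteria. The criteria are independent, monotone, bounded by one and 1-Lipschitz. Risk is the conditional value-at-risk (CVaR), at a fixed confidence level, of the regularized gap function with weights chosen in each scenario. Suppose that $n$ is large and $m$ lies between a constant multiple of $n^2\ln n$ and $2^{\sqrt{n/2}}$. The optimal risk is then $e^{-\Omega(m/n)}$, and the expected value model reaches risk $O(n/m^2)$ in polynomial time. We prove that reaching a sufficiently small constant multiple of $n/m^2$ is PPAD-complete, even for identically distributed gradients of convex functions. Thus, unless PPAD can be solved in polynomial time, no efficient method improves the worst-case guarantee of the expected value model by more than a constant factor. These hard instances have exponentially large diameter. Inside the unit ball, for gradients with condition number below two and $m$ a fixed power $n^c$ with $c\ge3$, we prove PPAD-hardness at risk $\exp(-C\ln^3n)$.

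## 1. Introduction

Given a closed convex set $X\subseteq\mathbb R^n$ and a mapping $f$, the variational inequality problem asks for $x\in X$ with

$$(y-x)^\top f(x)\ge0,\qquad\forall y\in X.\tag{1}$$

It describes optimality conditions as well as economic and traffic equilibria. When $f$ is random, one decision seldom solves (1) in every scenario, and a deterministic model is solved instead. The standard choices are the expected value (EV) model [1], expected residual minimization [2], and the conditional value-at-risk (CVaR) model [3].

Problems with several criteria lead to vector variational inequalities [4]. The stochastic vector variational inequality problem (SVVIP) asks for $x\in X$ such that, almost surely,

$$\big((y-x)^\top F_1(x,\xi),\ldots,(y-x)^\top F_m(x,\xi)\big)\notin-\operatorname{int}\mathbb R^m_+,\qquad\forall y\in X.\tag{2}$$

Zhao et al. [5] studied expected residual minimization for (2). Luo and Zhang [6] proposed a CVaR model and proved convergence of the global solutions and stationary points of its smoothed sample average approximations. Those approximations are nonconvex, so convergence does not tell us how small a risk can actually be computed.

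We answer this question, up to a constant factor, for independent monotone criteria. Fix the confidence level, let $n$ be large, and let $Cn^2\ln n\le m\le2^{\sqrt{n/2}}$ for a suitable constant $C$. Under assumptions (A1) and (A2) below, the situation is as follows.

| Target risk | Status |
|---|---|
| Above a large constant times $n/m^2$ | Reached in polynomial time by the EV model (Theorem 1) |
| Between $e^{-\Omega(m/n)}$ and $10^{-7}n/m^2$ | Always attainable, but PPAD-complete to reach (Theorems 2 and 3) |

Theorem 3 is the main result. It also gives an unconditional lower bound on the number of evaluations. Its instances have diameter exponential in the input length. Theorem 4 gives a weaker barrier for well-conditioned problems in the unit ball.

The closest earlier work comes from three areas.

- Theorem 2 combines Greenberg's argument for supermajority equilibria [7] with the relation between halfspace depth and random convex hulls [8]. Its ingredients are classical, and we do not optimize its dependence on $n$.
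- Hayakawa [9] showed that the convex hull of $m$ bounded i.i.d. vectors comes within $O(n/m)$ of their mean. This would give risk of order $n^2/m^2$. To match our lower bound we use the stronger estimate in Lemma 3.
- Gao et al. [10] proved that finding even three adjacent colors in a high-dimensional Sperner coloring is PPAD-hard. Lemma 4 is a smooth variant of this phenomenon, and it borrows their idea of reusing one planar instance. The successive halving in our construction was suggested by Yao–Yao partitions [11].

The new step is to turn such a gadget into convex criteria while losing only a constant factor in the risk. We know of no earlier complexity lower bound for risk minimization in (2).

Throughout, $X$ is compact and convex, $R$ is its diameter, and $\|\cdot\|$ is the Euclidean or operator norm. We assume the following.

**(A1)** The components of $\xi=(\xi_1,\ldots,\xi_m)$ are independent, and $F_j=F_j(x,\xi_j)$ is measurable in $\xi_j$.

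**(A2)** Every $F_j(\cdot,\xi_j)$ is monotone and 1-Lipschitz on $X$, and $\|F_j\|\le1$.

Section 2 collects preliminaries, and Section 3 defines the model. Section 4 bounds the risk of EV solutions and of optimal solutions. Section 5 proves the lower bounds. Section 6 gives an example, and Section 7 concludes.

## 2. Preliminaries

Let $\Lambda$ be the unit simplex in $\mathbb R^m$. Fukushima's regularized gap function [12] for the weights $\lambda\in\Lambda$ is

$$g(x,\lambda,\xi)=\max_{y\in X}\Big\{(x-y)^\top\sum_j\lambda_jF_j-\tfrac12\|x-y\|^2\Big\}.$$

Minimizing over $\lambda$ and applying the minimax theorem gives the usual multiobjective merit function (compare [13]):

$$g(x,\xi):=\min_{\lambda\in\Lambda}g(x,\lambda,\xi)=\max_{y\in X}\Big\{\min_j(x-y)^\top F_j-\tfrac12\|x-y\|^2\Big\}.\tag{3}$$

It is continuous in $x$ and takes values in $[0,1/2]$. It vanishes exactly when $x$ satisfies (2) in the scenario $\xi$.

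**Lemma 1.** *For every $v\in\mathbb R^n$,*

$$g(x,\xi)\le\max_{y\in X}v^\top(x-y)+\tfrac12\operatorname{dist}\big(v,\operatorname{conv}\{F_1,\ldots,F_m\}\big)^2.$$

*Proof.* Choose $\lambda$ so that $w=\sum_j\lambda_jF_j$ is nearest to $v$. Then use $(x-y)^\top(w-v)\le\frac12\|x-y\|^2+\frac12\|w-v\|^2$. ∎

**Lemma 2.** *Let $v_1,\ldots,v_m$ be independent in $\mathbb R^n$, and let $P$ be the average of their laws. With probability at least $1-p_{n,m}$, where*

$$p_{n,m}=2(2m+1)^{n+1}\,2^{-m/(2n+2)},$$

*every closed halfspace of $P$-measure at least $1/(n+1)$ contains some $v_j$.*

*Proof.* This is the double sampling argument of [14]. We may assume $m\ge8(n+1)$, since otherwise $p_{n,m}>1$. Take independent copies $v_j'$. If a halfspace of the stated measure misses all $v_j$, then by Chebyshev's inequality it contains at least $m/(2n+2)$ of the copies with conditional probability at least $1/2$.

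Now exchange each pair $v_j,v_j'$ independently with probability $1/2$, which preserves the joint law. Halfspaces cut out at most $(2m+1)^{n+1}$ subsets of the $2m$ points. Each subset of size at least $m/(2n+2)$ lies entirely among the copies with probability at most $2^{-m/(2n+2)}$. ∎

For $n\ge2$ and $m\ge C_0n^2\ln n$, with an absolute constant $C_0$, we have $p_{n,m}\le e^{-m/(4n+4)}$.

We also use the following known results. PPAD is the class of search problems reducible to End-of-Line [18].

**(F1)** [15] Every probability measure on $\mathbb R^n$ has a point $z$ such that each closed halfspace containing $z$ has measure at least $1/(n+1)$.

**(F2)** [16, 17] Let $f$ be monotone, Lipschitz and computable in polynomial time on a product $X$ of balls with rational radii. The ellipsoid method finds $x\in X$ with $\max_{y\in X}f(x)^\top(x-y)\le\eta$ in time polynomial in the input length and $\ln(1/\eta)$.

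**(F3)** [18, 19] Consider a Lipschitz self-map of a cube that can be evaluated to any precision in polynomial time. Finding a point that it moves by at most $\eta$ is in PPAD. The Lipschitz constant and $\eta$ are given in binary.

**(F4)** [20, 21] In 2D-Sperner, a circuit colors each $a=(a_0,a_1,a_2)\in\mathbb Z_+^3$ with $a_0+a_1+a_2=N$ by an index $\chi(a)$ such that $a_{\chi(a)}>0$. A solution consists of three points with different colors and pairwise $\ell_\infty$-distance one. With $N$ in binary, the problem is PPAD-complete. Its randomized query complexity is $\Omega(\sqrt N)$.

**(F5)** [22] In Pure-Circuit, each of $k$ nodes is the output of exactly one gate, and one seeks values in $\{0,1,\bot\}$ satisfying all gates. A NOR gate must output $1$ if both inputs are $0$, and $0$ if either input is $1$. A PURIFY gate has one input and two outputs. At least one output must lie in $\{0,1\}$, and both must equal the input if the input lies in $\{0,1\}$. The problem is PPAD-complete.

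## 3. Low-Risk CVaR Model and Its Search Problem

For $\alpha\in[0,1)$, the CVaR of the gap is [23]

$$\Theta_\alpha(x)=\min_{\zeta\in\mathbb R}\big\{\zeta+(1-\alpha)^{-1}\mathbb E[g(x,\xi)-\zeta]_+\big\}.$$

The low-risk model minimizes $\Theta_\alpha$ over $X$. The case $\alpha=0$ is expected residual minimization, and in general

$$\mathbb E\,g(x,\xi)\le\Theta_\alpha(x)\le(1-\alpha)^{-1}\mathbb E\,g(x,\xi).\tag{4}$$

This model differs from that of [6], where one weight vector serves all scenarios. A common weight is sufficient for (2), but it is not necessary. For instance, take $X=\mathbb R$, $F_1=1$ and $F_2=-\xi$, with $\xi$ uniform on $[1,2]$. Every $x$ solves (2), yet no $\lambda\in\Lambda$ satisfies $\lambda_1=\lambda_2\xi$ almost surely. We therefore choose the weights in each scenario, as in (3).

**Definition 1.** Fix $n$, $m$ and rational numbers $\alpha\in[0,1)$ and $\varepsilon>0$. An instance of $\mathrm{LowRisk}(\varepsilon)$ consists of:

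1. a product $X$ of Euclidean balls centered at the origin, with rational radii written in binary (intervals count as balls);
2. for each $j$, a finite list of values of $\xi_j$ with rational probabilities;
3. a program with a polynomial time bound that evaluates each $F_j$ exactly at rational points.

Assumptions (A1) and (A2) are promised. The task is to find a rational $x\in X$ with $\Theta_\alpha(x)\le\varepsilon$.

Reductions to End-of-Line are required to work on instances that satisfy the promise.

## 4. Risk of Expected Value Solutions and of Optimal Solutions

The EV model is problem (1) for the mapping $\bar F(x)=m^{-1}\sum_j\mathbb EF_j(x,\xi_j)$. We analyze it by a leave-one-out argument in the local Hessian norm, a technique familiar from [24, 25].

**Lemma 3.** *Let $v_1,\ldots,v_m\in\mathbb R^n$ be independent, with $\|v_j\|\le1$ and $\sum_j\mathbb Ev_j=0$. Then*

$$\mathbb E\operatorname{dist}\big(0,\operatorname{conv}\{v_1,\ldots,v_m\}\big)^2\le288\,n/m^2.$$

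*Proof.* The function $\psi(t)=\ln\cosh(t/2)$ satisfies

$$|\psi'|<\tfrac12,\qquad0<\psi''\le\tfrac14,\qquad|\psi'''|\le\psi'',\qquad1\le4\psi''(t)+t\psi'(t).\tag{5}$$

The last inequality follows from $\tanh^2(t/2)\le(t/2)\tanh(t/2)$. Let $y$ minimize

$$\Phi(y)=\sum_j\big(\psi(v_j^\top y)-v_j^\top y\big)+3\|y\|^2.$$

Put $t_j=v_j^\top y$, $w_j=1-\psi'(t_j)\in(\frac12,\frac32)$ and $Q=\sum_jt_j\psi'(t_j)\ge0$. Optimality gives $6y=\sum_jw_jv_j$. Hence the distance in the statement is at most $12\|y\|/m$, and

$$6\|y\|^2+Q=\sum_jt_j=\sum_j(v_j-\mathbb Ev_j)^\top y.\tag{6}$$

Let $\Phi_j$ be $\Phi$ without its $j$th summand, let $y_j$ be its minimizer, and put $H_j=\nabla^2\Phi_j(y_j)$. Both $y_j$ and $H_j$ are independent of $v_j$. Since $\nabla\Phi_j(y)=w_jv_j$, strong convexity gives $\|y-y_j\|\le1/4$. By (5), the Hessian of $\Phi_j$ on the segment $[y_j,y]$ lies between $e^{-1/4}H_j$ and $e^{1/4}H_j$.

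It follows that $y-y_j=w_j\bar H_j^{-1}v_j$ for a symmetric matrix $\bar H_j\succeq e^{-1/4}H_j$. Also, $H:=\nabla^2\Phi(y)\preceq(e^{1/4}+\frac1{24})H_j$. Conditioning on the other vectors and using the Cauchy–Schwarz inequality, we get

$$\mathbb E(v_j-\mathbb Ev_j)^\top y=\mathbb E(v_j-\mathbb Ev_j)^\top(y-y_j)\le\tfrac32e^{1/4}\,\mathbb E\,v_j^\top H_j^{-1}v_j\le3\,\mathbb E\,v_j^\top H^{-1}v_j.$$

We have $\sum_j\psi''(t_j)v_j^\top H^{-1}v_j\le n$ and $v_j^\top H^{-1}v_j\le1/6$. The last inequality in (5) therefore gives $\sum_jv_j^\top H^{-1}v_j\le4n+Q/6$. Substitution in (6) yields

$$6\,\mathbb E\|y\|^2+\mathbb EQ\le12n+\tfrac12\mathbb EQ.$$

Thus $\mathbb E\|y\|^2\le2n$, which proves the lemma. ∎

**Theorem 1.** *Assume (A1) and (A2). If $x\in X$ and $\max_{y\in X}\bar F(x)^\top(x-y)\le\eta$, then*

$$\Theta_\alpha(x)\le(1-\alpha)^{-1}\big(576\,n/m^2+\eta\big).$$

*Consequently, $\mathrm{LowRisk}(\varepsilon)$ is solvable in polynomial time whenever $\varepsilon>576n/((1-\alpha)m^2)$.*

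*Proof.* Apply Lemma 3 to $v_j=(F_j-\bar F(x))/2$. Then use Lemma 1 with $v=\bar F(x)$, followed by (4). The last assertion follows from (F2). ∎

The optimal risk can be much smaller than this guarantee.

**Theorem 2.** *Assume (A1) and (A2). Some $x^*\in X$ satisfies (2) with probability at least $1-p_{n,m}$, and hence*

$$\Theta_\alpha(x^*)\le\frac{p_{n,m}}{2(1-\alpha)}.$$

*For every fixed $\varepsilon$ larger than this bound, $\mathrm{LowRisk}(\varepsilon)$ is in PPAD.*

*Proof.* Let $P_x$ be the average of the laws of the vectors $F_j(x,\xi_j)$. For $\|u\|\le1$, define

$$q(x,u)=\max\big\{s:\ P_x\{v:u^\top v\ge s\}\ge1/(n+1)\big\}.$$

This function is 1-Lipschitz in each argument. By (F1), for each $x$ there is a point $z$ with $u^\top z\le q(x,u)$ for all such $u$. In particular, $\|z\|\le1$.

Fix a rational $\eta>0$ and a finite rational $\eta$-net $V$ of the unit ball. Put

$$D(x,v)=\max_{u\in V}\{u^\top v-q(x,u)\},\qquad M(x)=\frac{\sum_{v\in V}[2\eta-D(x,v)]_+\,v}{\sum_{v\in V}[2\eta-D(x,v)]_+}.$$

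A net point near $z$ shows that the denominator is at least $\eta$. Thus $M$ is Lipschitz, with a constant depending only on $V$ and $\eta$, and $\|M\|\le1$. Convexity in $v$ gives $D(x,M(x))\le2\eta$. Therefore $u^\top M(x)\le q(x,u)+4\eta$ for every unit vector $u$.

Fix $x$. On the event of Lemma 2, we have $q(x,u)\le\max_ju^\top F_j$ for every unit vector $u$. So $M(x)$ is within $4\eta$ of $\operatorname{conv}\{F_j\}$. By Lemma 1,

$$\max_{y\in X}M(x)^\top(x-y)\le\eta^2\quad\Longrightarrow\quad\mathbb P\{g(x,\xi)>9\eta^2\}\le p_{n,m}.\tag{7}$$

Brouwer's theorem provides a solution of (1) for $M$. Let $\eta\to0$ and take an accumulation point $x^*$ of these solutions. Continuity of $g$ and Fatou's lemma give $\mathbb P\{g(x^*,\xi)>0\}\le p_{n,m}$. The risk bound follows from $g\le1/2$.

For the last assertion, choose $\eta$ with $9\eta^2+p_{n,m}/(2(1-\alpha))\le\varepsilon$. The net has fixed size, so $M$ is computable in polynomial time by sorting. Let $\Pi$ be the projection onto $X$, and put $\Psi(x)=\Pi(x-M(x))$. The projection inequality gives

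$$\max_{y\in X}M(x)^\top(x-y)\le(1+R)\,\|x-\Psi(x)\|.$$

Apply (F3) to $\Psi\circ\Pi$ on a cube containing $X$. Project the resulting point and round it within $X$. Polynomially many bits of precision suffice to obtain the hypothesis of (7), and then $\Theta_\alpha(x)\le\varepsilon$. ∎

## 5. Complexity of Low-Risk Solutions

The construction passes the criteria through a sequence of gates. At each gate, some criteria agree on an improving direction and drop out. The others can be compensated in the next block of variables. After logarithmically many gates, so few criteria remain that one final direction improves them all. The only way to avoid this outcome is to solve a hard problem hidden in a gate.

**Definition 2.** A *gate* with parameters $(k,\rho,\beta,K)$, where $0<\beta\le1\le K$, consists of:

- a finite set $U\subset\mathbb R^k$ of vectors of norm at most one;
- $C^2$ functions $\ell_u:[-2,2]^k\to[0,1]$, $u\in U$, whose gradients and Hessians have norm at most $K$;
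- a set of points of $[-2,2]^k$ called *revealing*.

For each nonrevealing $z$, there must be $\theta\in[-1,1]^k$ with the following properties.

**(G1)** $z-\eta\theta\in[-2,2]^k$ for $0\le\eta\le1$.

**(G2)** $u^\top\theta\le1$ for all $u\in U$, and $u^\top\theta\le-\beta$ whenever $\ell_u(z)<1$.

**(G3)** $\ell_u(z)>0$ for at most a fraction $\rho$ of the vectors $u\in U$.

Let $\sigma$ be the $C^2$ step function equal to $0$ on $(-\infty,0]$, to $6t^5-15t^4+10t^3$ on $[0,1]$, and to $1$ on $[1,\infty)$. Put $\operatorname{sat}(t)=2\sigma((t+1)/2)-1$, which equals $\pm1$ when $\pm t\ge1$.

**Lemma 4.** *Fix $k\ge2$. Every 2D-Sperner instance yields a gate with*

$$U=\{\pm e_1,\ldots,\pm e_k\},\qquad\rho=\frac{k+1}{2k},\qquad\beta=1,\qquad K=N^{O(1)}.$$

*At rational points, the functions $\ell_u$ and their derivatives can be evaluated in polynomial time with $O(1)$ color queries. A rational revealing point yields a solution within the same bounds. The implied constants depend only on $k$.*

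*Proof.* Extend $\chi$ to all integer points with coordinate sum $N$, giving each new point the least index of a positive coordinate. If three mutually adjacent points have different colors, then each coordinate is positive at one of them and hence nonnegative at all three. So the extension creates no new solutions.

For $y\in[-1,1]^2$, put $w_i=N(2y_i+1)$ for $i=1,2$, and $w_0=N-w_1-w_2$. Define

$$W_i(y)=\sum_{a:\ \chi(a)=i}\ \prod_{l=0}^2\sigma(3-3|w_l-a_l|),\qquad i=0,1,2.$$

A point $a$ contributes only if it arises by rounding each coordinate of $w$ up or down. There are at most three such points, they are mutually adjacent, and one satisfies $\|w-a\|_\infty\le2/3$. Consequently:

- $\max_iW_i\ge1$;
- $W_i=0$ whenever $w_i\le0$;
- if all three $W_i$ are positive, the contributing points form a solution.

Put $b(t)=\sigma(2t-1)-\sigma(-2t-1)$, and define $\tau=(\tau_1,\tau_2)$ by

$$\tau_i(y)=\operatorname{sat}\big(2(W_i-W_0)+b(y_i)\big).$$

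If $y_i\le-1/2$, then $W_i=0$. If $y_i\ge1/2$, then $w_0\le0$ and $W_0=0$. In the remaining case, $b(y_i)=0$. Thus $W_i-W_0$ and $b(y_i)$ never have opposite signs. In particular, $y_i=\pm1$ implies $\tau_i(y)=y_i$.

If some $W_i$ vanishes, then $|W_1-W_0|+|W_2-W_0|\ge1$. Hence at least one coordinate of $\tau(y)$ equals $\pm1$, unless $y$ exposes a solution.

Given $z\in[-2,2]^k$, start from $(\operatorname{sat}(z_i))_{i\le k}$ and apply $\tau$ successively to every pair of coordinates, in a fixed order. Call the result $\pi(z)$. Declare $z$ revealing if some application has all three $W_i$ positive.

A coordinate that reaches $\pm1$ never changes again. Therefore $\pi_i(z)=\operatorname{sign}z_i$ whenever $|z_i|\ge1$. For nonrevealing $z$, at most one coordinate of $\pi(z)$ lies in $(-1,1)$.

Set $\ell_u(z)=\sigma(1+u^\top\pi(z))$. Let $\theta_i=1$ if $\pi_i(z)\ge0$, and $\theta_i=-1$ otherwise. Property (G1) follows from the sign property above. If $\ell_u(z)<1$, then $u^\top\pi(z)<0$ and $u^\top\theta=-1$, which gives (G2). At least $k-1$ of the $2k$ vectors satisfy $u^\top\pi(z)=-1$, which gives (G3).

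Finally, $\tau$ is $C^2$ and piecewise polynomial of bounded degree, with first and second derivatives of size $O(N^2)$. It is composed a fixed number of times. This proves the bound on $K$ and the computational assertions. ∎

We now build criteria from an arbitrary gate. Choose integers $L,r\ge1$ and put

$$n=kL+r,\qquad\omega=\frac{\beta}{1+\beta},\qquad\kappa=\frac{\omega^L}{18n^2},\qquad\mu=\frac{\kappa}{8n^3K^2}.$$

Write $z=(z_1,\ldots,z_{L+1})$, where $z_t\in[-2,2]^k$ for $t\le L$ and $z_{L+1}$ lies in the ball of radius two in $\mathbb R^r$. For positive scales $A,h_1,\ldots,h_{L+1}$, let $X$ consist of the points $x$ with $x_t=h_tz_t$. Call $x$ revealing if some $z_t$ with $t\le L$ is revealing.

Let $\mathbf u=(u_1,\ldots,u_{L+1})$ have independent components, with $u_t$ uniform on $U$ for $t\le L$ and $u_{L+1}$ uniform on $\{e_1,\ldots,e_r\}$. Define

$$c_t=\prod_{s<t}\ell_{u_s}(z_s),\qquad f(x,\mathbf u)=A\sum_{t=1}^{L+1}\mu^{2t}\Big(\frac\kappa2\|z_t\|^2-c_t\,u_t^\top z_t\Big).\tag{8}$$

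The criteria are $F_j=\nabla_xf(x,\xi_j)$, where $\xi_1,\ldots,\xi_m$ are independent copies of $\mathbf u$. Finally, set

$$a_t=\frac{A\mu^{2t}}{h_t},\qquad\gamma_t=\frac{\omega^{L-t}}{1+\beta},\qquad\Gamma=k\sum_{t=1}^L\frac{\gamma_t^2}{a_t^2}+\frac{5r}{a_{L+1}^2}.$$

**Lemma 5.** *The criteria (8) have the following properties.*

*(a) On $X$, we have $\|\nabla f\|^2\le4\sum_ta_t^2$ and $\frac34D\preceq\nabla^2f\preceq\frac54D$, where $D$ is block diagonal with blocks $(\kappa a_t/h_t)I$.*

*(b) If $x$ is nonrevealing and $0\le\eta\le\min_ta_th_t/(3\sqrt n)$, then with probability at least $1-4m\rho^L/r$,*

$$g(x,\xi)\ge\tfrac12\eta\,\omega^L-\tfrac12\Gamma\eta^2.\tag{9}$$

*Proof.* (a) Differentiation gives

$$\nabla_{x_t}f=a_t(-c_tu_t+\Delta_t),\qquad\Delta_t=\kappa z_t-\sum_{s>t}\mu^{2(s-t)}(u_s^\top z_s)\nabla_{z_t}c_s.\tag{10}$$

Since $\|z_s\|\le2\sqrt n$ and $L\mu^2K\le\kappa$, we have $\|\Delta_t\|\le4\sqrt n\,\kappa\le1$. This proves the gradient bound.

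In the coordinates $\mu^tz_t$, the Hessian of $f/A$ is $\kappa I+E$. The $(t,t')$ block of $E$ is

$$-\sum_s\mu^{2s-t-t'}\,\nabla_{z_t}\nabla_{z_{t'}}(c_su_s^\top z_s).$$

A summand vanishes unless $s\ge\max(t,t')$. It also vanishes when $s=t=t'$. Every nonzero summand therefore carries a positive power of $\mu$ and has norm at most $2\sqrt nK^2\mu$. Hence $\|E\|\le2(L+1)^2\sqrt nK^2\mu\le\kappa/4$. Returning to the coordinates $x$ proves (a).

(b) Call a criterion a *survivor* if its value of $c_{L+1}$ at $x$ is positive. By (G3), this has probability at most $\rho^L$, and it is independent of the last component $u_{L+1}$. Let $S$ be the set of indices $i$ such that some survivor has $u_{L+1}=e_i$. Then $\mathbb P\{i\in S\}\le m\rho^L/r$.

Write $v=z_{L+1}$, and let $v_S$ be $v$ with the coordinates outside $S$ set to zero. Markov's inequality shows that $\|v_S\|\le\|v\|/2$ with probability at least $1-4m\rho^L/r$. We work on this event.

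For $t\le L$, take $d_t=\gamma_t\theta_t$, where $\theta_t$ is the direction that the gate provides at $z_t$. In the last block, take

$$d_{L+1}=\begin{cases}-\mathbf 1_S,&\|v\|\le1,\\[2pt]-\mathbf 1_S+2\sqrt r\,(v-v_S)/\|v\|,&\|v\|>1.\end{cases}$$

Then $\|d_{L+1}\|^2\le5r$, and $-u_{L+1}^\top d_{L+1}=1$ for every survivor. In the second case,

$$v^\top d_{L+1}\ge\sqrt r\,\|v\|\big(-\tfrac12+\tfrac32\big)\ge\sqrt r.$$

In both cases it follows that $\|v-\eta'd_{L+1}\|\le2$ for $0\le\eta'\le1/(3\sqrt n)$. Together with (G1), this shows that

$$y_t=x_t-\eta\,d_t/a_t$$

defines a point $y\in X$. Moreover, $\|x-y\|^2\le\Gamma\eta^2$.

Fix one criterion and define

$$V_{L+1}=-u_{L+1}^\top d_{L+1},\qquad V_t=-u_t^\top d_t+\ell_{u_t}(z_t)V_{t+1}.$$

We claim that $V_t\ge\omega^{L+1-t}$ whenever $c_t>0$. This holds for $t=L+1$. Suppose that it holds for $t+1$ and that $c_t>0$. There are two cases, both governed by (G2).

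- If $\ell_{u_t}(z_t)=1$, then $V_t\ge-\gamma_t+\omega^{L-t}=\omega^{L+1-t}$.
- If $\ell_{u_t}(z_t)<1$, then the second term in $V_t$ is nonnegative, because either its coefficient vanishes or $c_{t+1}>0$. Hence $V_t\ge\beta\gamma_t=\omega^{L+1-t}$.

This proves the claim. Since $c_1=1$, we obtain $-\sum_tc_tu_t^\top d_t=V_1\ge\omega^L$. The error terms satisfy

$$\sum_t\|\Delta_t\|\,\|d_t\|\le n\cdot4\sqrt n\,\kappa\cdot\sqrt{5n}\le9n^2\kappa=\omega^L/2.$$

By (10), $(x-y)^\top F_j\ge\eta\omega^L/2$ for every $j$. Inserting $y$ in (3) proves (9). ∎

With the gate of Lemma 4, the guaranteed improvement halves at each level, because $\omega=1/2$. The fraction of survivors shrinks at almost the same rate. This agreement is what makes the next theorem tight.

**Theorem 3.** *Fix $\alpha$, $n\ge88$ and $m$ with $n\le m\le2^{\sqrt{n/2}}$. Suppose that*

$$\frac{p_{n,m}}{2(1-\alpha)}<\varepsilon\le10^{-7}\,\frac n{m^2}.\tag{11}$$

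*Then $\mathrm{LowRisk}(\varepsilon)$ is PPAD-complete. It remains hard when the criteria are i.i.d. gradients of strongly convex $C^2$ functions.*

*Moreover, on instances of diameter at most $R$, every randomized black-box algorithm with success probability at least $2/3$ needs $\Omega(R^c)$ evaluations in the worst case. Here $c>0$ and the implied constant depend only on $n$ and $m$. This holds even if one evaluation returns all criteria in all scenarios at the queried point.*

The interval (11) is nonempty when $m\ge C_\alpha n^2\ln n$, where $C_\alpha$ depends only on $\alpha$.

*Proof.* Membership in PPAD is Theorem 2. For hardness, take a 2D-Sperner instance and the gate of Lemma 4, with

$$k=L=\lceil\log_2(44m/n)\rceil,\qquad r=n-L^2.$$

We have $2^L\le88m/n\le m$, so $L^2\le n/2$ and $r\ge n/2$. Also, $\rho^L=2^{-L}(1+1/L)^L\le e\,2^{-L}$. Hence

$$4m\rho^L/r\le22\,m\,2^{-L}/n\le\tfrac12.$$

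Choose $A=\mu^{-2L-2}$, and choose the scales $h_t$ so that

$$a_t=\tfrac14(2/3)^{L+1-t}.$$

Then $a_th_t\ge1$, $a_t/h_t\le1$ and $4\sum_ta_t^2<1$. By Lemma 5(a), the functions $f(\cdot,\mathbf u)$ are strongly convex and their gradients satisfy (A2).

Since $\gamma_t/a_t=4(3/4)^{L+1-t}$, we have $\Gamma\le\frac{144}7k+80r\le80n$. Apply Lemma 5(b) with $\eta=2^{-L}/(160n)$. Every nonrevealing $x$ satisfies, with probability at least $1/2$,

$$g(x,\xi)\ge\frac{4^{-L}}{640\,n}\ge\frac{n}{640\cdot88^2\,m^2}.$$

As $2\cdot640\cdot88^2<10^7$, inequality (4) gives $\Theta_\alpha(x)>10^{-7}n/m^2$. Thus every solution of $\mathrm{LowRisk}(\varepsilon)$ is revealing and yields a solution of the Sperner instance.

For fixed $n$ and $m$, the scenario list has fixed length. All scales are rational with $O(\ln N)$ bits, and the criteria can be evaluated exactly in polynomial time. The reduction is therefore polynomial.

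Finally, the diameter of $X$ is $N^{O(1)}$. Each evaluation, and the decoding of the output, uses $O(1)$ color queries. The query bound follows from (F4). ∎

A large diameter is unavoidable in Theorem 3, because in fixed dimension a grid search takes time polynomial in $R$. When the dimension grows, a barrier persists even for well-conditioned problems in the unit ball.

**Theorem 4.** *Fix $\alpha$ and an integer $c\ge3$. Let $n$ be part of the input, let $m=n^c$, and let the scenario law be given by a sampling program. There is a constant $C$ such that finding $x\in X$ with*

$$\Theta_\alpha(x)\le\exp(-C\ln^3n)$$

*is PPAD-hard. This holds under (A1) and (A2), even when $X$ lies in the unit ball and the criteria are i.i.d. gradients of functions with Hessians between $\frac38I$ and $\frac58I$. The optimal risk of these instances is at most $\exp(-\Omega(n^{c-1}))$.*

*Proof.* Take a Pure-Circuit instance with $k$ nodes, where we may assume that $k$ is large. For $z\in[-2,2]^k$, read $z_i\le-1/2$ as $0$, $z_i\ge1/2$ as $1$, and all other values as $\bot$. Define $\Phi:[-2,2]^k\to[-1,1]^k$ as follows. For a NOR gate with inputs $i,i'$ and output $l$, put

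$$\Phi_l=2\big(1-\sigma(z_i+\tfrac12)\big)\big(1-\sigma(z_{i'}+\tfrac12)\big)-1.$$

For a PURIFY gate with input $i$ and outputs $l,l'$, put

$$\Phi_l=2\sigma(2z_i+1)-1,\qquad\Phi_{l'}=2\sigma(2z_i)-1.$$

Call $z$ revealing if $\|z-\Phi(z)\|_\infty\le1/2$. At such a point, $\Phi_l=1$ forces node $l$ to read $1$, and $\Phi_l=-1$ forces it to read $0$. So all conditions in (F5) hold.

Now put

$$\theta=\frac{z-\Phi(z)}3,\qquad U=\{\pm1/k\}^k,\qquad\ell_u(z)=\sigma(2+24k\,u^\top\theta).$$

Properties (G1) and (G2) hold with $\beta=1/(24k)$, and we may take $K=O(k^2)$. If $z$ is nonrevealing, then $\|\theta\|\ge1/6$. The fourth moment of $k\,u^\top\theta$ is at most $3\|\theta\|^4$. The Paley–Zygmund inequality and symmetry therefore give

$$\mathbb P\{k\,u^\top\theta\le-\|\theta\|/2\}\ge3/32.$$

On this event $\ell_u(z)=0$. Thus (G3) holds with $\rho=29/32$.

Take $n=k^2$, $L=\lceil11\ln(8m)\rceil$ and $r=n-kL\ge1$. Then $4m\rho^L/r\le1/2$. In (8), choose $A=1/(2\kappa)$ and $h_t=\mu^t$. The set $X$ lies in the unit ball, and $a_t=\mu^t/(2\kappa)$. Lemma 5(a) gives $D=\frac12I$ and $\|\nabla f\|\le1$.

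We have $\Gamma\le5n\mu^{-2L-2}$ and $a_th_t\ge\mu^{2L+2}$. Apply Lemma 5(b) with $\eta=\omega^L\mu^{2L+2}/(10n)$. Every nonrevealing $x$ satisfies

$$\Theta_\alpha(x)\ge\frac{\omega^{2L}\mu^{2L+2}}{80\,n}=\exp\big(-O(\ln^3n)\big),$$

because $L=O(\ln n)$ and $\mu=n^{-O(L)}$. For large $C$, every decision meeting the target is therefore revealing. The instance can be constructed and evaluated in polynomial time. The bound on its optimal risk follows from Theorem 2. ∎

## 6. An Illustrative Example

The following example can be solved exactly. It shows the role of scenario-dependent weights.

**Example 1.** Let $m\ge2$, $X=[-1,1]$ and $F_j=(x-\xi_j)/2$. The $\xi_j$ are independent, equal to $1$ with probability $1/m$ and to $0$ otherwise. For fixed weights,

$$\mathbb E\,g(x,\lambda,\xi)=\frac18\Big[\Big(x-\frac1m\Big)^2+\frac1m\Big(1-\frac1m\Big)\|\lambda\|^2\Big].$$

Minimizing this expression selects the EV solution $x=1/m$. This decision fails (2) whenever all $\xi_j$ vanish, which has probability tending to $1/e$. Its gap is then $1/(8m^2)$. In contrast, $x=0$ fails only when all $\xi_j$ equal one, and $\Theta_0(0)=m^{-m}/8$.

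Here the better decision is evident. Theorem 3 shows that, in its range of dimensions, finding such a decision can be as hard as computing a Brouwer fixed point.

## 7. Conclusions

For independent monotone criteria that are bounded by one and 1-Lipschitz, we have located the computational threshold of the CVaR model with scenario-dependent weights. At a fixed confidence level, for large $n$ and $C_\alpha n^2\ln n\le m\le2^{\sqrt{n/2}}$, it has order $n/m^2$. The EV model attains this order in polynomial time. Decisions of exponentially smaller risk always exist, but improving the order is PPAD-complete. The obstruction applies to every efficient algorithm for this model, including those based on smoothing and sampling.

The constants in Theorems 1 and 3 are far apart and have not been optimized. For well-conditioned problems in the unit ball, Theorem 4 gives a quasi-polynomial barrier, and we have not determined the exact threshold.

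## References

[1] G. Gürkan, A. Y. Özge, and S. M. Robinson, "Sample-path solution of stochastic variational inequalities," *Mathematical Programming*, vol. 84, pp. 313–333, 1999.

[2] X. Chen and M. Fukushima, "Expected residual minimization method for stochastic linear complementarity problems," *Mathematics of Operations Research*, vol. 30, pp. 1022–1038, 2005.

[3] X. Chen and G.-H. Lin, "CVaR-based formulation and approximation method for stochastic variational inequalities," *Numerical Algebra, Control and Optimization*, vol. 1, pp. 35–48, 2011.

[4] F. Giannessi, "Theorems of alternative, quadratic programs and complementarity problems," in *Variational Inequalities and Complementarity Problems*, Wiley, 1980.

[5] Y. Zhao, J. Zhang, X. Yang, and G.-H. Lin, "Expected residual minimization formulation for a class of stochastic vector variational inequalities," *Journal of Optimization Theory and Applications*, vol. 175, pp. 545–566, 2017.

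[6] M. Luo and K. Zhang, "Convergence analysis of the approximation problems for solving stochastic vector variational inequality problems," *Complexity*, 2020.

[7] J. Greenberg, "Consistent majority rules over compact sets of alternatives," *Econometrica*, vol. 47, pp. 627–636, 1979.

[8] S. Hayakawa, T. Lyons, and H. Oberhauser, "Estimating the probability that a given vector is in the convex hull of a random sample," *Probability Theory and Related Fields*, vol. 185, pp. 705–746, 2023.

[9] S. Hayakawa, "Convex-geometric error bounds for positive-weight kernel quadrature," arXiv:2605.05705, 2026.

[10] R. Gao, M. Roghani, A. Rubinstein, and A. Saberi, "Hardness of approximate Sperner and applications to envy-free cake cutting," arXiv:2409.15713, 2024.

[11] A. C. Yao and F. F. Yao, "A general approach to $d$-dimensional geometric queries," in *Proceedings of STOC*, 1985.

[12] M. Fukushima, "Equivalent differentiable optimization problems and descent methods for asymmetric variational inequality problems," *Mathematical Programming*, vol. 53, pp. 99–110, 1992.

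[13] H. Tanabe, E. H. Fukuda, and N. Yamashita, "New merit functions for multiobjective optimization and their properties," *Optimization*, vol. 73, 2024.

[14] D. Haussler and E. Welzl, "$\varepsilon$-nets and simplex range queries," *Discrete & Computational Geometry*, vol. 2, pp. 127–151, 1987.

[15] R. Rado, "A theorem on general measure," *Journal of the London Mathematical Society*, vol. 21, pp. 291–300, 1946.

[16] A. Nemirovski, S. Onn, and U. G. Rothblum, "Accuracy certificates for computational problems with convex structure," *Mathematics of Operations Research*, vol. 35, pp. 52–78, 2010.

[17] I. Anagnostides, G. Farina, T. Sandholm, and B. H. Zhang, "A polynomial-time algorithm for variational inequalities under the Minty condition," arXiv:2504.03432, 2025.

[18] C. H. Papadimitriou, "On the complexity of the parity argument and other inefficient proofs of existence," *Journal of Computer and System Sciences*, vol. 48, pp. 498–532, 1994.

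[19] K. Etessami and M. Yannakakis, "On the complexity of Nash equilibria and other fixed points," *SIAM Journal on Computing*, vol. 39, pp. 2531–2597, 2010.

[20] X. Chen and X. Deng, "On the complexity of 2D discrete fixed point problem," *Theoretical Computer Science*, vol. 410, pp. 4448–4456, 2009.

[21] K. Friedl, G. Ivanyos, M. Santha, and Y. F. Verhoeven, "On the black-box complexity of Sperner's lemma," *Theory of Computing Systems*, vol. 45, pp. 629–646, 2009.

[22] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos, "Pure-Circuit: tight inapproximability for PPAD," *Journal of the ACM*, vol. 71, 2024.

[23] R. T. Rockafellar and S. Uryasev, "Conditional value-at-risk for general loss distributions," *Journal of Banking & Finance*, vol. 26, pp. 1443–1471, 2002.

[24] F. Bach, "Self-concordant analysis for logistic regression," *Electronic Journal of Statistics*, vol. 4, pp. 384–414, 2010.

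[25] T. Koren and K. Levy, "Fast rates for exp-concave empirical risk minimization," in *Advances in Neural Information Processing Systems*, vol. 28, 2015.
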